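\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\erfinv}{erfinv}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Random linear systems with sparse solutions -- large deviations from one optimal basis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\vspace*{0.1in}

We consider the recovery of a sparse vector from an under-determined Gaussian linear system by $\ell_1$ minimization. Stojnic determined the exact exponential rate of the probability of failure above the phase transition (PT) and of the probability of success below it. We give a short, self-contained proof of this large deviation principle (LDP), in both tails and for both general and nonnegative vectors. Recovery is decided by the value of a linear program whose bases are exchangeable, so it is enough to study one basis. Doing so expresses both probabilities, in every finite dimension, as a beta integral of a tail probability of one scalar random variable. The Laplace transform of that variable is a power of $\erfc$, and one exponential change of measure then gives the rates. The proof uses no integral geometry, no polytope angles, and no Gaussian comparison inequality.

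\vspace*{0.2in}\noindent{\bf Index Terms: Sparse recovery; $\ell_1$ minimization; large deviations; random linear programs.}

\section{Introduction}
\label{sec:intro}

Let $A$ be an $m\times n$ matrix with $m<n$, and let $\tilde\x\in\mR^n$ have exactly $k$ nonzero entries. The standard way to look for $\tilde\x$ when only $A$ and $A\tilde\x$ are known is to solve
\begin{equation}\label{eq:l1}
\min\ \|\x\|_1\quad\text{subject to}\quad A\x=A\tilde\x .
\end{equation}
Throughout, $\tilde\x$ is deterministic and $A$ has i.i.d.\ standard normal entries. We write $P_{cor}$ for the probability that $\tilde\x$ is the unique solution of (\ref{eq:l1}), and $P_{err}=1-P_{cor}$. All limits are taken in the linear regime
\begin{equation}\label{eq:regime}
n\to\infty,\qquad m/n\to\alpha,\qquad k/n\to\beta,\qquad 0<\beta<\alpha<1 .
\end{equation}

In this regime $P_{cor}$ jumps from $0$ to $1$ as $\alpha$ crosses a threshold $\alpha_w$. Donoho \cite{Don}, and Donoho and Tanner \cite{DT} for nonnegative vectors, located the threshold by counting faces of projected polytopes, building on \cite{AS,VS}. Stojnic \cite{Sto09,StoUp} obtained it from Gaussian comparison inequalities, and showed in \cite{StoEq} that the two answers agree. In \cite{StoLDP} he went on to give, in closed form, the limit of $n^{-1}\log P_{err}$ for $\alpha>\alpha_w$ and of $n^{-1}\log P_{cor}$ for $\alpha<\alpha_w$. This is the result we reprove. It is stated below as Theorems \ref{thm:ldp} and \ref{thm:ldpnonn}.

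In \cite{StoLDP}, Gaussian comparison and a three-parameter optimization give upper bounds. Equality comes from the geometric theory, which rests on the conic Crofton formula, on formulas for the internal and external angles of regular polytopes, and on the asymptotics of both kinds of angles. The known finite-dimensional formulas \cite{StoFin,KZ} also rest on the Crofton formula. They are sums, over face dimensions, of products of angle integrals, some of which involve the error function at imaginary arguments. The theory of conic intrinsic volumes provides concentration \cite{ALMT}, central limit theorems \cite{GNP,Kab} and log-concavity \cite{FW} for arbitrary convex cones, but it too reaches recovery probabilities through integral geometry.

Our proof replaces this machinery by a direct computation, whose outcome is Theorem \ref{thm:exact}. That theorem writes each of $P_{err}$ and $P_{cor}$ as one integral of a positive function, and bounding the integrand gives the LDP. We have not found this representation in the literature, but its ingredients are classical. Summing over exchangeable candidates is the facet-counting method of R\'enyi and Sulanke \cite{RS}. Its closest use known to us is by Ben-Hur, Feinberg, Fishman and Siegelmann \cite{BFFS}, who combine it with sign symmetry to study the reduced costs of a Gaussian linear program. Kur and Pathak \cite{KP} have recently used Gaussian polytopes in place of comparison inequalities to study the risk of minimum $\ell_1$ norm interpolation. The null-space condition and the dual certificate are standard \cite{Sto09,Fuchs}, as are the facts on Wishart matrices that we rederive \cite{Muir}. The change of measure is the one in the usual proof of Cram\'er's theorem \cite{DZ}. Sums of half-normal variables already occur in the analysis of internal angles in \cite{Don}, and the two scalar optimizations we meet are those behind the internal and external exponents of \cite{Don,StoLDP}.

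Section \ref{sec:pt} introduces the functions in which the result is expressed, and Section \ref{sec:ldp} proves the LDP for general vectors. Sections \ref{sec:ptnonn} and \ref{sec:ldpnonn} give the changes needed for nonnegative vectors.

\section{Phase transitions}
\label{sec:pt}

For $0<a<1$ and $b<a$, with negative $b$ allowed, set
\begin{equation}\label{eq:xi}
q=q(a,b)=\erfinv\left(\frac{1-a}{1-b}\right),\qquad
\xi_a(b)=\psi_b(a)=(1-b)\frac{\sqrt{2/\pi}\,e^{-q^2}}{a\sqrt2\,q}.
\end{equation}
Following \cite{StoLDP}, define $\alpha_w$, $\beta_w$ and $\beta_0$ by
\begin{equation}\label{eq:char}
\psi_\beta(\alpha_w)=1,\qquad \xi_\alpha(\beta_w)=1,\qquad
\frac{\alpha-\beta}{\alpha-\beta_0}\,\xi_\alpha(\beta_0)=1,
\end{equation}
and put $q_w=q(\alpha,\beta_w)$ and $q_0=q(\alpha,\beta_0)$. The first two equations describe the weak PT curve of \cite{Don,Sto09,StoUp}. We do not assume that a transition occurs there, since this will follow from Theorem \ref{thm:ldp}. In this section we show that each equation has exactly one solution, and we record what the solutions mean.

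\subsection{Powers of $\erfc$ as Laplace transforms}
\label{sec:laplace}

For an integer $r\ge1$ and independent standard normals $Z,Z_1,\dots,Z_r$, let
\begin{equation}\label{eq:T}
T=r+\frac{(|Z_1|+\dots+|Z_r|)^2}{Z^2}.
\end{equation}
Consider $f(t)=Ee^{-t^2/(2Z^2)}=\sqrt{2/\pi}\int_0^\infty e^{-x^2/2-t^2/(2x^2)}dx$. Differentiating and substituting $x\mapsto t/x$ gives $f'=-f$ on $(0,\infty)$, so $f(t)=e^{-t}$ for $t\ge0$. Completing a square gives $Ee^{-\sqrt2\,y|Z_1|}=e^{y^2}\erfc(y)$. Integrating over $Z$ first, we obtain
\begin{equation}\label{eq:laplace}
Ee^{-y^2T}=e^{-ry^2}Ee^{-\sqrt2\,y(|Z_1|+\dots+|Z_r|)}=\erfc(y)^r,\qquad y\ge0 .
\end{equation}
(For $r=1$ this is Craig's formula \cite{Craig}.) Let $P_y$ be the probability measure with density $e^{-y^2T}/\erfc(y)^r$ with respect to $P$. Differentiating the logarithm of (\ref{eq:laplace}) once and twice in $y^2$ gives, for $y>0$,
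\begin{equation}\label{eq:mu}
E_yT=r\mu(y),\qquad \Var_yT=-\frac{r\mu'(y)}{2y},\qquad\text{where}\quad
\mu(y)=\frac{e^{-y^2}}{\sqrt\pi\,y\erfc(y)} .
\end{equation}
The variance is positive, so $\mu$ is strictly decreasing. Also $\mu(0+)=\infty$, and $\mu(\infty)=1$ by l'H\^opital's rule.

\subsection{Properties of $\xi_\alpha(\beta)$ and $\psi_\beta(\alpha)$}
\label{sec:prop}

Set
\begin{equation}\label{eq:F}
\bar F(y)=\kappa\erfc(y),\qquad F(y)=1-\bar F(y),\qquad G(y)=(1-\alpha)\log F(y)-\alpha y^2 .
\end{equation}
For general vectors $\kappa=1$, so that $F=\erf$. We keep $\kappa$ in the notation because nonnegative vectors will correspond to $\kappa=1/2$. The definitions (\ref{eq:xi}) now read
\begin{equation}\label{eq:forms}
F(q)=\frac{1-a}{1-b},\qquad \bar F(q)=\frac{a-b}{1-b},\qquad
\xi_a(b)=\frac{\kappa(1-b)e^{-q^2}}{\sqrt\pi\,aq}=\frac{a-b}{a}\,\mu(q)=\frac{(1-a)F'(q)}{2aqF(q)} .
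\end{equation}
For $a=\alpha$, the map $b\mapsto q$ is an increasing bijection onto $(0,\infty)$, so we may solve for $q$ instead of $b$.

\medskip\noindent
\emph{1) $\beta_w$ exists and is unique, and $q_w$ maximizes $G$ on $[0,\infty)$.}

For $a=\alpha$, the last expression in (\ref{eq:forms}) decreases strictly from $\infty$ to $0$ as $q$ increases, so it equals $1$ exactly once. It is larger than $1$ precisely where $G'(q)>0$.

\medskip\noindent
\emph{2) $\beta_0$ exists and is unique, and}
\begin{equation}\label{eq:q0}
(\alpha-\beta)\mu(q_0)=\alpha .
\end{equation}

By (\ref{eq:forms}), the third equation in (\ref{eq:char}) is (\ref{eq:q0}). It has exactly one solution because $\alpha/(\alpha-\beta)>1$.

\medskip\noindent
\emph{3) $\alpha_w$ exists and is unique, and}
\begin{equation}\label{eq:side}
\sign(\alpha-\alpha_w)=\sign\left(F(q_0)-\frac{1-\alpha}{1-\beta}\right).
\end{equation}

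As $a$ increases from $\beta$, the number $q(a,\beta)$ decreases from $\infty$ to $0$. Hence
\[
a\,(\psi_\beta(a)-1)=(a-\beta)\big(\mu(q(a,\beta))-1\big)-\beta
\]
increases strictly from $-\beta$ to $\infty$, and $\alpha_w$ is its only zero. So $\alpha-\alpha_w$ has the sign of $\psi_\beta(\alpha)-1=\mu(q(\alpha,\beta))/\mu(q_0)-1$, which is the sign of $q_0-q(\alpha,\beta)$. Applying the increasing function $F$ gives (\ref{eq:side}).

\section{Large deviations}
\label{sec:ldp}

Let $1\le k\le m\le n-2$, and put
\[
r=m+1-k,\qquad p=n-m-1,\qquad C=p\binom{n-k}{r}.
\]
Let $S$ be the support of $\tilde\x$. Changing signs of columns preserves the law of $A$, so we may assume that $\tilde\x$ is positive on $S$. Subscripts denote restriction to a set of coordinates or columns. We discard null events, and in particular assume that $A_S$ is injective.

For a nonzero $\w\in\ker A$ and small $t>0$,
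\[
\|\tilde\x+t\w\|_1-\|\tilde\x\|_1=t\Big(\sum_{i\in S}\w_i+\|\w_{S^c}\|_1\Big).
\]
By convexity, recovery fails exactly when the bracket is nonpositive for some such $\w$. In that case $\w_{S^c}\ne0$ forces $\sum_{i\in S}\w_i<0$, and we can rescale this sum to $-1$. Therefore recovery fails if and only if $D\le1$, where $D$ is the value of the linear program
\begin{equation}\label{eq:lp}
D=\min\Big\{\|\w_{S^c}\|_1:\ A\w=0,\ \sum_{i\in S}\w_i=-1\Big\},\qquad \min\emptyset=\infty .
\end{equation}

\subsection{The optimal basis}
\label{sec:basis}

Call a set $J\subseteq S^c$ with $|J|=r$ a \emph{basis}. For a basis $J$, the matrix $M=A_{S\cup J}$ has size $m\times(m+1)$. By rotation invariance, its kernel is distributed as the line spanned by a standard normal vector $\g\in\mR^{S\cup J}$. So the $m+1$ equations in (\ref{eq:lp}) have exactly one solution $\w^J$ supported in $S\cup J$. It is distributed as $-\g/\sum_{i\in S}\g_i$, and has no zero entry in $J$. Define $D_J$, $\bv\in\mR^{S\cup J}$ and $T$ by
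\[
D_J=\|\w^J_J\|_1,\qquad \bv_i=D_J\ \ (i\in S),\qquad \bv_j=\sign\w^J_j\ \ (j\in J),\qquad T=\|\bv\|_2^2=r+kD_J^2 .
\]
Since $\sum_{i\in S}\g_i$ has variance $k$, this $T$ has the law (\ref{eq:T}). Moreover, $D_J\le1$ if and only if $T\le m+1$.

The vector $\bv$ is orthogonal to $\w^J_{S\cup J}$, which spans $\ker M$. Hence $M^{\top}\lambda=\bv$ for a unique $\lambda\in\mR^m$. Put $c_j=A_j^{\top}\lambda$. For every feasible $\w$, the equation $\lambda^{\top}A\w=0$ says that $\sum_{j\notin S}c_j\w_j=D_J$, and so
\begin{equation}\label{eq:gap}
\|\w_{S^c}\|_1-D_J=\sum_{j\notin S}\big(|\w_j|-c_j\w_j\big).
\end{equation}
Let $\cO_J$ be the event that $|c_j|<1$ for all $j\notin S\cup J$. We need three standard facts about linear programs, which we verify directly.

\medskip\noindent
\emph{1) On $\cO_J$, the vector $\w^J$ is the unique minimizer.} Every term on the right of (\ref{eq:gap}) is nonnegative, and the sum can vanish only if $\w$ is supported in $S\cup J$.

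\medskip\noindent
\emph{2) Off $\cO_J$, the vector $\w^J$ is almost surely not a minimizer.} The columns outside $S\cup J$ are independent of $\lambda\ne0$, so almost surely $|c_j|>1$ for one of them. The constraint matrix of (\ref{eq:lp}) is invertible on the columns $S\cup J$. There is therefore a feasible $\w$ supported in $S\cup J\cup\{j\}$ with $\w_j=\epsilon\sign c_j$. For small $\epsilon>0$ its signs on $J$ are those of $\w^J$, and (\ref{eq:gap}) equals $\epsilon(1-|c_j|)<0$.

\medskip\noindent
\emph{3) If $D<\infty$, some $\w^J$ is a minimizer.} Take a minimizer $\w$ for which $L=\{j\notin S:\w_j\ne0\}$ is smallest. Suppose that $|L|>r$. Then the $m+1$ homogeneous constraints have a solution $\bd\ne0$ supported in $S\cup L$, and $\bd_L\ne0$ because $A_S$ is injective. Consider the interval of $t$ around $0$ on which $\w+t\bd$ keeps its signs on $L$. The cost is affine there, hence constant by minimality. At a finite endpoint we get a minimizer with smaller $L$, a contradiction. So $|L|\le r$, and $\w=\w^J$ for a basis $J\supseteq L$.

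\medskip
Different bases give different vectors $\w^J$. Up to null sets, the events $\cO_J$ therefore partition $\{D<\infty\}$, and $D=D_J$ on $\cO_J$. The columns of $A$ are exchangeable, so for any fixed basis $J$,
\begin{equation}\label{eq:sum}
P_{err}=\binom{n-k}{r}P(\cO_J,\ T\le m+1).
\end{equation}
We also see that $P(D=1)=0$. Thus $P_{cor}$ would not change if the word ``unique'' were dropped from its definition.

\subsection{Computing $P_{err}$ and $P_{cor}$}
\label{sec:exact}

We first find the law of $\|\lambda\|_2$ given $\w^J$. Let $W=MM^{\top}$ and $V=W^{-1/2}M$, so that $V$ has orthonormal rows. Let $Q$ be an independent, uniformly distributed orthogonal matrix of order $m+1$. Replacing $M$ by $MQ$ preserves its law, fixes $W$, and turns $V$ into $VQ$, whose conditional law given $M$ does not depend on $M$. Hence $V$ and $W$ are independent.

Since $\ker V=\ker M$, the quantities $\w^J$, $\bv$ and $T$ are functions of $V$. The vector $\bu=W^{1/2}\lambda$ satisfies $V^{\top}\bu=\bv$. So $\bu=V\bv$ is also a function of $V$, and
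\[
\|\bu\|_2^2=T,\qquad \|\lambda\|_2^2=\bu^{\top}W^{-1}\bu .
\]
The law of $W$ is invariant under orthogonal conjugation. Given $V$, the ratio $T/\|\lambda\|_2^2$ is therefore distributed as $1/(W^{-1})_{11}$. This is the squared distance from the first row of $M$ to the span of the other $m-1$ rows. That span has codimension two in $\mR^{m+1}$, so the squared distance is a $\chi^2_2$ variable, with tail $e^{-t/2}$. For $\eta=1/(\sqrt2\|\lambda\|_2)$ we conclude that
\begin{equation}\label{eq:eta}
P(\eta>y\mid V)=e^{-y^2T},\qquad y\ge0 .
\end{equation}

Given $M$, the $p$ numbers $\eta c_j$, $j\notin S\cup J$, are independent $N(0,1/2)$ variables. So $Y=\max_{j\notin S\cup J}\eta|c_j|$ is independent of $M$ and has distribution function $F^p$ on $[0,\infty)$. Since $\cO_J=\{Y<\eta\}$, conditioning on $Y$ and using (\ref{eq:eta}) gives
\begin{equation}\label{eq:one}
P(\cO_J,\ T\le m+1)=\int_0^\infty E\big[e^{-y^2T};\,T\le m+1\big]\,pF(y)^{p-1}\,dF(y).
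\end{equation}
We have arrived at the following formulas.

\begin{theorem}[Finite dimensions]\label{thm:exact}
Let $1\le k\le m\le n-2$. Let $T$ and $P_y$ be as in Section \ref{sec:laplace} with $r=m+1-k$, and put $h(y)=F(y)^{p-1}\bar F(y)^r$. Then
\begin{equation}\label{eq:exact}
P_{err}=C\int_0^\infty h(y)P_y(T\le m+1)\,dF(y),\qquad
P_{cor}=C\int_0^\infty h(y)P_y(T>m+1)\,dF(y).
\end{equation}
\end{theorem}
\begin{proof}
The first formula combines (\ref{eq:sum}), (\ref{eq:one}) and the definition of $P_y$. The second follows from the first, because $p+r=n-k$ and hence $C\int h\,dF=C\int_0^1u^{p-1}(1-u)^rdu=1$.
\end{proof}

\subsection{Upper tail}
\label{sec:upper}

By Stirling's formula,
\[
\frac{\log C}{n}\to H=(1-\alpha)\log\frac{1-\beta}{1-\alpha}+(\alpha-\beta)\log\frac{1-\beta}{\alpha-\beta}.
\]
We will show that the rate in both tails is
\begin{equation}\label{eq:I}
I=H+\big[\alpha q_0^2+(\alpha-\beta)\log\bar F(q_0)\big]+G(q_w).
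\end{equation}
The tool is the change of measure
\begin{equation}\label{eq:tilt}
\bar F(y)^rP_y(B)=\bar F(z)^rE_z\big[e^{(z^2-y^2)T};\,B\big],\qquad y,z\ge0,
\end{equation}
which holds for every event $B$ because both sides equal $\kappa^rE[e^{-y^2T};B]$. We compare the integrands in (\ref{eq:exact}) with
\[
K(y)=F(y)^{p-1}\bar F(q_0)^re^{(m+1)(q_0^2-y^2)},\qquad K^*=\sup_{y\ge0}K(y).
\]
Let $\theta_n=\min\{\frac{p-1}{(1-\alpha)n},\frac{m+1}{\alpha n}\}$, which tends to $1$. Both terms of $G$ are nonpositive, so
$(p-1)\log F(y)-(m+1)y^2\le n\theta_nG(y)\le n\theta_nG(q_w)$. It follows that
\begin{equation}\label{eq:K}
\limsup_{n\to\infty}\frac{\log(CK^*)}{n}\le I .
\end{equation}
Note also that $u^{p-1}(1-u)^r$ increases up to $u_n=\frac{p-1}{p+r-1}$ and decreases afterwards, and that $u_n\to\frac{1-\alpha}{1-\beta}$.

Now let $\alpha>\alpha_w$. By (\ref{eq:side}), $F(q_0)>u_n$ for large $n$. For $y\ge q_0$, the integrand of $P_{err}$ is then at most $h(y)\le h(q_0)=K(q_0)$. For $0\le y\le q_0$ it is at most $K(y)$, by (\ref{eq:tilt}) with $z=q_0$ and $B=\{T\le m+1\}$. Since $dF$ is a probability measure,
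\begin{equation}\label{eq:ub1}
P_{err}\le CK^*\qquad\text{for $\alpha>\alpha_w$ and large $n$.}
\end{equation}

\subsection{Lower tail}
\label{sec:lower}

Let $\alpha<\alpha_w$. By (\ref{eq:side}), $F(q_0)<u_n$ for large $n$, and the two ranges of $y$ exchange roles. For $y\le q_0$, the integrand of $P_{cor}$ is at most $h(y)\le h(q_0)=K(q_0)$. For $y\ge q_0$ it is at most $K(y)$, by (\ref{eq:tilt}) with $z=q_0$ and $B=\{T>m+1\}$, because now $q_0^2-y^2\le0$. Hence
\begin{equation}\label{eq:ub2}
P_{cor}\le CK^*\qquad\text{for $\alpha<\alpha_w$ and large $n$.}
\end{equation}

\subsection{Matching lower bounds}
\label{sec:match}

Fix $z>0$ with $z\ne q_0$, and let $B=\{|T-r\mu(z)|\le n^{2/3}\}$. By (\ref{eq:mu}) and Chebyshev's inequality, $P_z(B)\to1$. For $0<y\le q_w$, identity (\ref{eq:tilt}) gives
\[
\bar F(y)^rP_y(B)\ge\bar F(z)^rE_z\big[e^{(z^2-q_w^2)T};\,B\big]=\bar F(z)^re^{r\mu(z)(z^2-q_w^2)+o(n)},
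\]
and this bound does not depend on $y$. Also $\int_0^{q_w}F^{p-1}dF=(F(q_w)^p-F(0)^p)/p=F(q_w)^pe^{o(n)}$. Therefore
\begin{multline}\label{eq:lb}
\liminf_{n\to\infty}\frac1n\log\left(C\int_0^{q_w}h(y)P_y(B)\,dF(y)\right)\\
\ge H+(1-\alpha)\log F(q_w)+(\alpha-\beta)\log\bar F(z)+(\alpha-\beta)\mu(z)(z^2-q_w^2).
\end{multline}
By (\ref{eq:q0}), the right side tends to $I$ as $z\to q_0$.

If $z>q_0$, then $(\alpha-\beta)\mu(z)<\alpha$, so $B\subseteq\{T\le m+1\}$ for large $n$. If $z<q_0$, then $(\alpha-\beta)\mu(z)>\alpha$, so $B\subseteq\{T>m+1\}$ for large $n$. Inserting (\ref{eq:lb}) into (\ref{eq:exact}) and letting $z$ approach $q_0$ from each side, we obtain
\begin{equation}\label{eq:lb2}
\liminf_{n\to\infty}\frac{\log P_{err}}{n}\ge I,\qquad \liminf_{n\to\infty}\frac{\log P_{cor}}{n}\ge I .
\end{equation}

\subsection{Computing the rate function}
\label{sec:rate}

It remains to write $I$ in the form given in \cite{StoLDP}. Let
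\[
\rho_1=\frac{1-\beta}{1-\beta_w},\qquad \rho_2=\frac{(\alpha-\beta)(1-\beta_0)}{(\alpha-\beta_0)(1-\beta_w)} .
\]
Dividing the third equation in (\ref{eq:char}) by the second gives $q_0^2-q_w^2=\log(\rho_2q_w/q_0)$. By (\ref{eq:forms}), $F(q_w)=\frac{1-\alpha}{1-\beta_w}$ and $\bar F(q_0)=\frac{\alpha-\beta_0}{1-\beta_0}$. So (\ref{eq:I}) becomes
\begin{equation}\label{eq:closed}
I=(1-\alpha)\log\rho_1+(\alpha-\beta)\log\frac{\rho_1}{\rho_2}+\alpha\log\frac{\rho_2q_w}{q_0}
=\alpha\log\frac{q_w}{q_0}+(1-\beta)\log\rho_1+\beta\log\rho_2 .
\end{equation}

We can also read off the sign of $I$. The function $\alpha z^2+(\alpha-\beta)\log\bar F(z)$ has derivative $2z(\alpha-(\alpha-\beta)\mu(z))$, so $q_0$ is its only minimizer on $(0,\infty)$. Replacing $q_0$ by $q_w$ in (\ref{eq:I}) yields
\begin{equation}\label{eq:neg}
I\le H+(1-\alpha)\log F(q_w)+(\alpha-\beta)\log\bar F(q_w)\le0 .
\end{equation}
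The second inequality holds because $(1-\alpha)\log u+(\alpha-\beta)\log(1-u)$ has maximum $-H$, attained only at $u=\frac{1-\alpha}{1-\beta}$. If $I=0$, then $F(q_0)=F(q_w)=\frac{1-\alpha}{1-\beta}$, and so $\alpha=\alpha_w$ by (\ref{eq:side}).

We have proved Theorem 8 of \cite{StoLDP}.\footnote{The verbal descriptions of $P_{err}$ and $P_{cor}$ are interchanged in the statements of Theorems 8 and 16 of \cite{StoLDP}. We use the meaning they have in the rest of that paper.}

\begin{theorem}[$\ell_1$'s LDP]\label{thm:ldp}
Let $A$ have i.i.d.\ standard normal entries, let $\tilde\x$ have $k$ nonzero entries with arbitrary fixed locations and signs, and assume (\ref{eq:regime}). The equations (\ref{eq:char}) determine $\alpha_w$, $\beta_w$ and $\beta_0$ uniquely. Set
\[
I_{ldp}(\alpha,\beta)=\alpha\log\frac{\erfinv\big(\frac{1-\alpha}{1-\beta_w}\big)}{\erfinv\big(\frac{1-\alpha}{1-\beta_0}\big)}
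+(1-\beta)\log\frac{1-\beta}{1-\beta_w}
+\beta\log\frac{(\alpha-\beta)(1-\beta_0)}{(\alpha-\beta_0)(1-\beta_w)} .
\]
Then
\[
\lim_{n\to\infty}\frac{\log P_{err}}{n}=I_{ldp}(\alpha,\beta)\quad\text{if }\alpha>\alpha_w,\qquad
\lim_{n\to\infty}\frac{\log P_{cor}}{n}=I_{ldp}(\alpha,\beta)\quad\text{if }\alpha<\alpha_w .
\]
In both cases $I_{ldp}(\alpha,\beta)<0$, so the weak PT occurs at $\alpha_w$.
\end{theorem}
\begin{proof}
Uniqueness was shown in Section \ref{sec:prop}. The upper bounds are (\ref{eq:K})--(\ref{eq:ub2}), the lower bounds are (\ref{eq:lb2}), and $I=I_{ldp}(\alpha,\beta)$ by (\ref{eq:closed}). Strict negativity follows from (\ref{eq:neg}) and its equality case.
\end{proof}

\section{Phase transitions -- nonnegative vectors}
\label{sec:ptnonn}

When $\tilde\x$ is known to be nonnegative, one solves
\begin{equation}\label{eq:l1nonn}
\min\ \|\x\|_1\quad\text{subject to}\quad A\x=A\tilde\x,\quad \x\ge0 .
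\end{equation}
Let $P^+_{cor}$ be the probability that $\tilde\x$ is its unique solution, and let $P^+_{err}=1-P^+_{cor}$. The functions (\ref{eq:xi}) are replaced by
\[
q=q^+(a,b)=\erfinv\left(2\frac{1-a}{1-b}-1\right),\qquad
\xi^+_a(b)=\psi^+_b(a)=(1-b)\frac{\sqrt{1/(2\pi)}\,e^{-q^2}}{a\sqrt2\,q},
\]
and from now on $\alpha_w$, $\beta_w$ and $\beta_0$ are defined by\footnote{These are the equations in Theorems 9 and 13 of \cite{StoLDP}. Two of them are misprinted where they are repeated in Theorem 16 there.}
\begin{equation}\label{eq:charnonn}
\psi^+_\beta(\alpha_w)=1,\qquad \xi^+_\alpha(\beta_w)=1,\qquad
\frac{\alpha-\beta}{\alpha-\beta_0}\,\xi^+_\alpha(\beta_0)=1 .
\end{equation}
Any solution has $q>0$, so we restrict to the range $2a-1<b<a$.

Take $\kappa=1/2$ in (\ref{eq:F}), so that $F$ is the distribution function of $N(0,1/2)$ on the whole real line. Put $q_w=q^+(\alpha,\beta_w)$ and $q_0=q^+(\alpha,\beta_0)$. Then (\ref{eq:forms}) holds for $\xi^+$, and the three arguments of Section \ref{sec:prop} apply as written. In the third, $a$ now ranges over $(\beta,\frac{1+\beta}{2})$, so it proves (\ref{eq:side}) for $\alpha<\frac{1+\beta}{2}$. For $\alpha\ge\frac{1+\beta}{2}$ we have both $\alpha>\alpha_w$ and $F(q_0)>\frac12\ge\frac{1-\alpha}{1-\beta}$. Thus (\ref{eq:side}) holds in all cases.

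\section{Large deviations -- nonnegative vectors}
\label{sec:ldpnonn}

\subsection{Computing $P^+_{err}$ and $P^+_{cor}$}

The feasible directions at $\tilde\x$ are now the $\w\in\ker A$ with $\w_{S^c}\ge0$. After this constraint is added to (\ref{eq:lp}), recovery again fails exactly when $D\le1$. Keep the definitions of $\w^J$, $T$, $\lambda$, $c_j$ and $\eta$, and replace $\cO_J$ by
\[
\cO_J^+=\{\w^J_j>0\text{ for all }j\in J\}\cap\{c_j<1\text{ for all }j\notin S\cup J\}.
\]
The first event says that $\w^J$ is feasible. The three facts of Section \ref{sec:basis} remain true. In the first, the terms of (\ref{eq:gap}) are $(1-c_j)\w_j\ge0$. In the second, either $\w^J$ is infeasible, or some $c_j>1$ and the perturbation with $\w_j=\epsilon$ is feasible. In the third, no coordinate outside $S$ changes sign. So (\ref{eq:sum}) holds for $P^+_{err}$ with $\cO_J^+$ in place of $\cO_J$.

The computation in Section \ref{sec:exact} changes in two ways. First, the signs of $\w^J_J$, which are functions of $V$, must all be positive. By the representation $-\g/\sum_{i\in S}\g_i$ they are uniform and independent of $T$, so this contributes the factor $2^{-r}=\kappa^r$. Second, we use $Y=\max_{j\notin S\cup J}\eta c_j$, which has distribution function $F^p$ on all of $\mR$. With $y_+=\max(y,0)$, equation (\ref{eq:eta}) gives $P(\eta>y\mid V)=e^{-y_+^2T}$ for all real $y$. Therefore
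\begin{equation}\label{eq:exactnonn}
P^+_{err}=C\int_{\mR}\phi\,dF,\qquad P^+_{cor}=C\int_{\mR}(h-\phi)\,dF,\qquad
\phi(y)=F(y)^{p-1}\bar F(y_+)^rP_{y_+}(T\le m+1).
\end{equation}
The second formula again uses $C\int h\,dF=1$. Since $\bar F(y_+)\le\bar F(y)$, we have $0\le\phi\le h$.

\subsection{Upper and lower tails -- nonnegative vectors}

For $y\ge0$ the integrands in (\ref{eq:exactnonn}) are those in (\ref{eq:exact}), and Sections \ref{sec:upper}--\ref{sec:rate} did not use the value of $\kappa$. Only the range $y<0$ is new. Both integrands are nonnegative there, so the lower bounds (\ref{eq:lb2}) persist. For the upper tail, $y<0$ gives $\phi(y)\le\phi(0)\le K(0)$. For the lower tail, $y<0$ gives $h(y)-\phi(y)\le h(y)\le h(q_0)=K(q_0)$ for large $n$, since $F(y)\le F(q_0)<u_n$. So (\ref{eq:ub1}) and (\ref{eq:ub2}) persist as well, and we obtain Theorem 16 of \cite{StoLDP}.

\begin{theorem}[Nonnegative $\ell_1$'s LDP]\label{thm:ldpnonn}
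Let $A$ have i.i.d.\ standard normal entries, let $\tilde\x\ge0$ have $k$ nonzero entries with arbitrary fixed locations, and assume (\ref{eq:regime}). The equations (\ref{eq:charnonn}) determine $\alpha_w$, $\beta_w$ and $\beta_0$ uniquely. Set
\[
I^+_{ldp}(\alpha,\beta)=\alpha\log\frac{\erfinv\big(2\frac{1-\alpha}{1-\beta_w}-1\big)}{\erfinv\big(2\frac{1-\alpha}{1-\beta_0}-1\big)}
+(1-\beta)\log\frac{1-\beta}{1-\beta_w}
+\beta\log\frac{(\alpha-\beta)(1-\beta_0)}{(\alpha-\beta_0)(1-\beta_w)} .
\]
Then, for the program (\ref{eq:l1nonn}),
\[
\lim_{n\to\infty}\frac{\log P^+_{err}}{n}=I^+_{ldp}(\alpha,\beta)\quad\text{if }\alpha>\alpha_w,\qquad
\lim_{n\to\infty}\frac{\log P^+_{cor}}{n}=I^+_{ldp}(\alpha,\beta)\quad\text{if }\alpha<\alpha_w .
\]
In both cases $I^+_{ldp}(\alpha,\beta)<0$.
\end{theorem}
\begin{proof}
Uniqueness was shown in Section \ref{sec:ptnonn}. By the preceding paragraph, both limits equal the number $I$ of (\ref{eq:I}) with $\kappa=1/2$. Section \ref{sec:rate} shows that $I=I^+_{ldp}(\alpha,\beta)$ and that it is negative for $\alpha\ne\alpha_w$.
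\end{proof}

\section{Conclusion}

We have derived Stojnic's rate functions for $\ell_1$ and nonnegative $\ell_1$ minimization from the probability that one fixed basis of a linear program is optimal. The computation is explicit because an $m\times(m+1)$ Gaussian matrix produces a $\chi^2_2$ variable, whose exponential tail turns that probability into a Laplace transform.

The proof also gives a meaning to the equations in (\ref{eq:char}). The number $q_0$ is the tilt under which $T/n$ concentrates at the critical value $\alpha$, and $q_w$ maximizes the remaining factor $e^{nG(y)}$. The phase transition occurs when $F(q_0)$ passes $\frac{1-\alpha}{1-\beta}$, the point at which the beta density in Theorem \ref{thm:exact} concentrates.

\begin{thebibliography}{99}\small

\bibitem{AS} F. Affentranger and R. Schneider. Random projections of regular simplices. \emph{Discrete Comput. Geom.}, 7:219--226, 1992.

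\bibitem{ALMT} D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp. Living on the edge: phase transitions in convex programs with random data. \emph{Inf. Inference}, 3:224--294, 2014.

\bibitem{BFFS} A. Ben-Hur, J. Feinberg, S. Fishman, and H. T. Siegelmann. Probabilistic analysis of a differential equation for linear programming. arXiv:cs/0110056, 2001.

\bibitem{Craig} J. W. Craig. A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. In \emph{Proc. IEEE MILCOM}, 1991.

\bibitem{DZ} A. Dembo and O. Zeitouni. \emph{Large Deviations Techniques and Applications}. Springer, second edition, 1998.

\bibitem{Don} D. L. Donoho. High-dimensional centrally symmetric polytopes with neighborliness proportional to dimension. \emph{Discrete Comput. Geom.}, 35:617--652, 2006.

\bibitem{DT} D. L. Donoho and J. Tanner. Neighborliness of randomly projected simplices in high dimensions. \emph{Proc. Natl. Acad. Sci. USA}, 102:9452--9457, 2005.

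\bibitem{FW} H. Fu and S. Wang. Log-concavity of conic intrinsic volumes. arXiv:2607.17278, 2026.

\bibitem{Fuchs} J.-J. Fuchs. On sparse representations in arbitrary redundant bases. \emph{IEEE Trans. Inform. Theory}, 50:1341--1344, 2004.

\bibitem{GNP} L. Goldstein, I. Nourdin, and G. Peccati. Gaussian phase transitions and conic intrinsic volumes: Steining the Steiner formula. \emph{Ann. Appl. Probab.}, 27:1--47, 2017.

\bibitem{Kab} Z. Kabluchko. Central limit theorems for conic intrinsic volumes and Wiener chaos analysis of convex cones. arXiv:2611.39126, 2026.

\bibitem{KZ} Z. Kabluchko and D. Zaporozhets. Absorption probabilities for Gaussian polytopes and regular spherical simplices. arXiv:1704.04968, 2017.

\bibitem{KP} G. Kur and R. Pathak. Minimum norm interpolation via the local theory of Banach spaces: the role of Gaussianity. arXiv:2607.07694, 2026.

\bibitem{Muir} R. J. Muirhead. \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.

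\bibitem{RS} A. R\'enyi and R. Sulanke. \"Uber die konvexe H\"ulle von $n$ zuf\"allig gew\"ahlten Punkten. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 2:75--84, 1963.

\bibitem{Sto09} M. Stojnic. Various thresholds for $\ell_1$-optimization in compressed sensing. arXiv:0907.3666, 2009.

\bibitem{StoUp} M. Stojnic. Upper-bounding $\ell_1$-optimization weak thresholds. arXiv:1303.7289, 2013.

\bibitem{StoEq} M. Stojnic. A rigorous geometry-probability equivalence in characterization of $\ell_1$-optimization. arXiv:1303.7287, 2013.

\bibitem{StoLDP} M. Stojnic. Random linear systems with sparse solutions -- asymptotics and large deviations. arXiv:1612.06361, 2016.

\bibitem{StoFin} M. Stojnic. Random linear systems with sparse solutions -- finite dimensions. arXiv:1612.06344, 2016.

\bibitem{VS} A. M. Vershik and P. V. Sporyshev. Asymptotic behavior of the number of faces of random polyhedra and the neighborliness problem. \emph{Selecta Math. Soviet.}, 11:181--201, 1992.

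\end{thebibliography}

\end{document}
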